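# The Price of Universal Rate-Distortion-Perception Representations: A Square-Root Law and the Constant 1/ln 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Qian, Chen & Khisti [1] ask what is lost when one encoder must serve a whole distortion-perception tradeoff. Under MSE distortion, they show that the loss is at most a factor of 2 in distortion. We study the worst case over finite-variance sources in $\mathbb R^m$, with MSE distortion, rate measured by mutual information, and any convex, weakly lower semicontinuous perception measure. We prove that 2 can be replaced by any constant above $1/\ln 2\approx1.443$. When the dimension is unrestricted, this is optimal at every positive rate, for every $f$-divergence and for every Wasserstein distance of finite order other than 2. We then show that attaining the entire rate-$R$ tradeoff exactly costs at most $2\sqrt{Rm}$ extra bits. For the KL divergence this is tight up to an absolute constant when $1\le R\ll m$. Finally, among $f$-divergences and Wasserstein distances of finite order, only $W_2$ admits a bound on the rate penalty that does not depend on the dimension.

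## 1 Introduction

A lossy decoder can aim for reconstructions that are close to the input, or for reconstructions that are distributed like it. Blau & Michaeli [2] describe the conflict between these goals through the rate-distortion-perception function. Each point of that function comes with its own encoder. Data, however, is often compressed before anyone knows which point will be wanted.

Zhang et al. [1] therefore introduce *universal* representations, which are computed once and decoded differently for different objectives. They define the *rate penalty* as the number of additional bits this requires, and prove that it vanishes for a scalar Gaussian source under MSE and $W_2^2$ losses. For general sources and perception measures, they show that an MSE-optimal encoder loses at most a factor of 2 in distortion. They also give evidence, including experiments with the $W_1$ distance, that an encoder optimized for a single point does much better than this. Two questions remain. Can a better encoder always beat the factor of 2? And how large can the rate penalty be?

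We answer both under MSE distortion. For every convex, weakly lower semicontinuous perception measure, we construct a representation whose distortion factor is arbitrarily close to $1/\ln2$. We give matching examples for all $f$-divergences and all $W_r$ with $1\le r<\infty$, $r\ne2$. In these examples, every encoder that is optimal at some point of the tradeoff loses a factor close to 2 at another. With $k$ times the rate, our construction has factor $1+(\ln 2)/(2k)+O(k^{-2})$, and the coefficient $(\ln2)/2$ is optimal for the KL divergence.

We then bound the rate penalty by twice the geometric mean of the rate and the dimension. This order is attained under the KL divergence. For instance, there are sources in $\mathbb R^m$ with a tradeoff curve on which each point needs one bit, while the curve as a whole needs $\sqrt m/23$ bits. Under $W_2$, by contrast, doubling the rate always suffices. No other $W_r$ of finite order and no $f$-divergence has a dimension-free guarantee of this kind.

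## 2 Related Works

The factor of 2 comes from posterior sampling [2]. Yan et al. [3] show that without common randomness, an MSE-optimal encoder is also optimal for perfect perception. Freirich et al. [4] compute the $W_2$ tradeoff of a fixed representation, and we use their formula in Theorem 4(a). Qu et al. [5] discuss universality under $W_2$ with limited common randomness. See [6] for a recent survey.

Qian et al. [7] observe that exact universality can fail for Gaussian vectors. The work closest to ours after [1] is that of Wang et al. [8]. For Gaussian vectors under $W_2^2$ with limited common randomness, they find the sharp worst-case ratio, about $0.7517$, between the optimal distortion and that of a particular greedy representation. Our upper bounds concern general sources and perception measures, and our lower bounds hold against all representations. Harbuzova et al. [9] bound the cost of a different kind of universality, in which one codebook serves many quadratic distortion measures.

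Two ingredients of our upper bounds are borrowed. Randomly shifted geometric grids, and the constant $1/\ln2$ that they produce, are familiar from online search and scheduling [10, 11]. Bounding a rate loss by appending a Gaussian observation goes back to Zamir [12] and Lastras & Berger [13], and is used for successive refinement in [1]. Applied directly, that technique gives the bound $m/2$ in Theorem 3(a). The square-root bound is the new part.

## 3 The Price of Universal Representations

Let $X\sim p_X$ take values in $\mathbb R^m$, with $\mathbb E\|X\|^2<\infty$. Distortion is always MSE, and information is measured in bits. A *representation* $Z$ is the output of a channel $p_{Z|X}$, and its *rate* is $I(X;Z)$.

**Definition 1 (Perception measures).** A function $d(p,q)\in[0,\infty]$ that vanishes exactly when $p=q$ is *admissible* if every set $\{q:d(p,q)\le P\}$ is convex and weakly closed. It is *standard* if it is a Wasserstein distance $W_r$ with $1\le r<\infty$, or an $f$-divergence that vanishes only when $p=q$.

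Here an $f$-divergence is $\int f(dq/dp)\,dp$ for a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, with the usual conventions at $0$ and $\infty$. Standard measures are admissible. They include total variation, Hellinger, Jensen-Shannon and both directions of relative entropy. As in [1], "KL" means $d(p,q)=\int\log(dq/dp)\,dq$. Replacing $d$ by a power of itself only relabels the perception levels.

For $P\in[0,\infty]$, let

$$D_Z(P)=\inf\{\mathbb E\|X-Y\|^2:\ X\leftrightarrow Z\leftrightarrow Y,\ d(p_X,p_Y)\le P\},\qquad D(R,P)=\inf_{I(X;Z)\le R}D_Z(P).$$

Let $R(D,P)$ be the infimum of $I(X;Y)$ subject to $\mathbb E\|X-Y\|^2\le D$ and $d(p_X,p_Y)\le P$, and let $\Omega(R)=\{(D,P):R(D,P)\le R\}$.

**Definition 2 (Rate penalty [1]).** A representation is *$\Theta$-universal* if each pair $(D,P)\in\Theta$ is met by some decoder applied to it. The infimum of the rates of such representations is $R(\Theta)$, and the *rate penalty* is

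$$A(\Theta)=R(\Theta)-\sup_{(D,P)\in\Theta}R(D,P).$$

These quantities are operational. With common randomness, the least expected length of a one-shot $\Theta$-universal code lies between $R(\Theta)$ and $R(\Theta)+\log(R(\Theta)+1)+5$ [1, Theorem 2].

**Definition 3 (Distortion factor).** $\Gamma_R(Z)$ is the infimum of all $c\ge0$ such that $D_Z(P)\le c\,D(R,P)$ for every $P\in[0,\infty]$.

In this notation, [1] provides a representation of rate at most $R$ with $\Gamma_R(Z)\le2$. All our proofs are in the appendix.

### 3.1 Approximate Universality

**Theorem 1.** *Let $d$ be admissible. For every source, every $R\ge0$, every integer $k\ge1$ and every $\epsilon>0$, there is a representation $Z$ of rate at most $kR$ with*

$$\Gamma_R(Z)\le c_k+\epsilon,\qquad c_k=\frac{k(2^{1/k}-1)}{\ln2}.$$

*In particular, $c_1=1/\ln2$ and $c_k=1+\frac{\ln2}{2k}+O(k^{-2})$.*

For $k=1$, the encoder draws a distortion target from an approximately log-uniform law between $D(R,\infty)$ and $2D(R,\infty)$. It sends the most realistic rate-$R$ reconstruction that meets this target. The decoder outputs that reconstruction if it is realistic enough, and otherwise samples from the posterior. The next theorem shows that this scheme cannot be improved in the worst case.

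**Theorem 2.** *Let $d\ne W_2$ be standard, and let $R>0$ and $\epsilon>0$. There is a finitely supported source, in some dimension, for which:*

*(a) every $Z$ of rate at most $R$ has $\Gamma_R(Z)\ge1/\ln2-\epsilon$;*

*(b) every $Z$ of rate at most $R$ that satisfies $D_Z(P)=D(R,P)$ for some $P$ has $\Gamma_R(Z)\ge2-\epsilon$.*

*Moreover:*

*(c) If $d$ is KL, then for every $\epsilon>0$ and all sufficiently large $k$, there are a finitely supported source and a rate $R$ such that every $Z$ of rate at most $kR$ has $\Gamma_R(Z)\ge1+(\frac{\ln2}2-\epsilon)/k$.*

Part (b) concerns the strategy tested in [1], which is to reuse an encoder designed for one point. Its worst-case factor is 2, whichever point is chosen and however small the positive rate.

### 3.2 The Rate Penalty

We now require every point of the tradeoff to be met exactly, and pay in rate.

**Theorem 3 (Square-root law).**

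*(a) Let $d$ be admissible. For every source in $\mathbb R^m$ and every non-empty $\Theta$ with $R=\sup_{(D,P)\in\Theta}R(D,P)<\infty$,*

$$A(\Theta)\le\min\{2\sqrt{Rm},\ m/2\}.$$

*(b) Let $d$ be KL. For all integers $1\le R\le m$, there is a finitely supported source in $\mathbb R^m$ with*

$$R(\Omega(R))\ge\sqrt{Rm}/23.$$

*In particular, $A(\Omega(R))\ge\sqrt{Rm}/46$ when $m\ge46^2R$.*

Thus, at a small rate of $b$ bits per dimension, the worst-case cost of universality is of order $\sqrt b$ bits per dimension. The source in (b) is a slight perturbation of $m$ fair bits. Its dependence on the dimension is not peculiar to KL.

**Theorem 4.**

*(a) If $d=W_2$, then $R(\Omega(R))\le2R$ for every source and every $R\ge0$.*

*(b) If $d\ne W_2$ is standard, then for every fixed $R>0$, the penalty $A(\Omega(R))$ is unbounded over finitely supported sources of arbitrary dimension.*

Under $W_2$, a representation that serves both ends of the tradeoff also serves every point between them. Under any other standard measure, arbitrarily many perception levels can each call for different information about the source.

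## 4 Discussion

**Limitations.** Our lower bounds use high-dimensional sources built on widely separated scales. They rule out stronger general guarantees, but do not predict large penalties on natural images. The square-root law and the coefficient $(\ln2)/2$ are shown to be tight only for KL. For $W_1$ and total variation, we prove that the penalty is unbounded but do not determine its growth in $m$. We also do not determine the best factor for a fixed $k\ge2$. As in [1], the one-shot interpretation of the upper bounds assumes common randomness.

## 5 Conclusion

Under MSE and any admissible perception measure, a fixed encoder can come arbitrarily close to distortion factor $1/\ln2$ at no cost in rate. Alternatively, it can meet the whole tradeoff with a rate penalty of at most $2\sqrt{Rm}$. The first bound is optimal for every standard measure other than $W_2$, and the second has the optimal order for KL when $1\le R\ll m$. The growth of the penalty under $W_1$ is a natural next question.

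## Appendix A: Theoretical Results

### A.1 Preliminaries

We use four elementary facts, for admissible $d$.

**(F1) Attainment.** Fix $p_X$ and finite $R,D$. The laws of $(X,Y)$ with $I(X;Y)\le R$, $\mathbb E\|X-Y\|^2\le D$ and $d(p_X,p_Y)\le P$ form a weakly compact set. Indeed, the distortion bound gives tightness, and all three functionals are weakly lower semicontinuous. Each functional therefore attains its minimum on this set when the set is non-empty. In particular, $\Omega(R)=\{(D,P):D\ge D(R,P)\}$.

**(F2) Posterior sampling [2].** A fresh sample from $p_{X|Z}$ has law $p_X$ and distortion $2D_Z(\infty)$. Hence $D(R,\infty)\le D(R,P)\le2D(R,\infty)$.

**(F3) Mixing.** Let $S$ be a finite random index, independent of $X$ and of the representations $Z_s$. Then $(S,Z_S)$ has the average of their rates. If each $Z_s$ is decoded at perception level $P$, the mixture also meets level $P$, with the average distortion.

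**(F4) Cubes.** Suppose $p_X$ is a mixture of uniform laws on cubes $\{\pm\delta\}^n$, $n\ge0$, lying in coordinate subspaces. Then

$$\mathbb E\|\mathbb E[X|Z]\|^2\le(2\ln2)\,\delta^2I(X;Z).$$

To see this, note that $\mathbb Ee^{\langle u,X\rangle}\le e^{\delta^2\|u\|^2/2}$. The Donsker-Varadhan inequality with $u=\mathbb E[X|Z=z]/\delta^2$ shows that the relative entropy of $p_{X|Z=z}$ from $p_X$ is at least $\|\mathbb E[X|Z=z]\|^2/(2\delta^2)$ nats. Now average over $z$.

### A.2 Achievability of Approximate Universality

**Proof of Theorem 1.** Write $D_\infty=D(R,\infty)$. If $D_\infty=0$, then by (F1) we can take $Z=X$. Otherwise fix an integer $n$, and put $\theta=2^{1/(kn)}$ and $\tau_\ell=\theta^\ell D_\infty$.

For $1\le\ell\le kn$, let $Y_\ell$ minimize $d(p_X,p_Y)$ subject to $I(X;Y)\le R$ and $\mathbb E\|X-Y\|^2\le\tau_\ell$. It exists by (F1), and it meets every level $P$ with $D(R,P)<\tau_\ell$. Take the $Y_\ell$ conditionally independent given $X$. With $S$ independent and uniform on $\{1,\dots,n\}$, set

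$$Z=(S,\ Y_S,\ Y_{S+n},\ \dots,\ Y_{S+(k-1)n}).$$

Conditional independence gives $I(X;Z)\le kR$.

Given $P$, let $\ell$ be the least integer with $\tau_\ell>D(R,P)$. Then $\tau_\ell\le\theta D(R,P)$, and $1\le\ell\le kn+1$ by (F2). Let $\ell'$ be the least integer that is at least $\ell$ and congruent to $S$ modulo $n$. Then $S\le\ell'\le S+kn$, and $\ell'-\ell$ is uniform on $\{0,\dots,n-1\}$.

If $\ell'<S+kn$, the decoder outputs $Y_{\ell'}$. If $\ell'=S+kn$, it samples from the posterior given $(S,Y_S)$, with distortion at most $2\tau_S=\tau_{\ell'}$. In both cases, conditionally on $S$, it meets level $P$ with distortion at most $\tau_{\ell'}$. By (F3),

$$D_Z(P)\le D(R,P)\cdot\frac1n\sum_{j=1}^n\theta^j.$$

The last factor does not depend on $P$, and tends to $\int_0^12^{u/k}du=c_k$ as $n\to\infty$. ∎

### A.3 Two Families of Sources

A *shell source* with masses $w_j$ and radii $\rho_j$ is a law $p=w_0\mu_0+\sum_{j=1}^Nw_j\mu_j$. Here $\mu_0$ is the point mass at the origin and $w_0=1-\sum_{j\ge1}w_j$. Each $\mu_j$ with $j\ge1$ is finitely supported on the sphere of radius $\rho_j$ in a subspace $E_j$, and these subspaces are mutually orthogonal. We write $\Pi_j$ for the projection onto $E_j$, and $J\in\{0,\dots,N\}$ for the component that contains $X$.

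The first lemma provides perception levels that force the shells to be reproduced one after another.

**Lemma 1.** *Let $d\ne W_2$ be standard. Let $v_1,\dots,v_N>0$, $0<\eta\le1/2$ and $0<\omega\le1/(2N)$. There are positive integers $\rho_j$ with $w_j:=v_j/\rho_j^2\le\omega$, and levels $P_1\ge\dots\ge P_N=0$, such that the following hold for every shell source $p$ with these masses and radii and every $1\le i\le N$.*

*(i) If $q=p+\sum_{j>i}\alpha_jw_j(\mu_0-\mu_j)$ with $0\le\alpha_j\le1-\eta$, then $d(p,q)\le P_i$.*

*(ii) If $d(p,q)\le P_i$ and $1\le j\le i$, then $q(T_j)\ge(1-\eta)w_j$, where $T_j$ is the set of points within distance $\eta\rho_j$ of the support of $\mu_j$.*

*Proof.* First let $d=W_r$ with $r\ne2$. Define $P_i^r=\sum_{j>i}v_j\rho_j^{r-2}$. Moving mass to the origin proves (i). If $q(T_j)<(1-\eta)w_j$, every coupling moves mass at least $\eta w_j$ by at least $\eta\rho_j$, so $W_r^r(p,q)\ge\eta^{r+1}v_j\rho_j^{r-2}$. Thus (ii) holds provided that

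$$\sum_{l>j}v_l\rho_l^{r-2}<\eta^{r+1}v_j\rho_j^{r-2}\quad\text{for all }j.$$

For $r<2$, choose $\rho_1,\rho_2,\dots$ in this order, each sufficiently large. For $r>2$, choose $\rho_N,\rho_{N-1},\dots$ in this order, each sufficiently large.

Now let $d$ be an $f$-divergence, and let $C$ be a Lipschitz constant of $f$ on $[\eta,2]$. Define $P_i=2C\sum_{j>i}w_j$. In (i) we have $dq/dp\in[\eta,2]$, since $w_0\ge1/2$. Hence $d(p,q)\le C\int|dq/dp-1|\,dp\le P_i$. If $q(T_j)<(1-\eta)w_j$, apply data processing to the indicator of the support of $\mu_j$. Together with convexity, this gives

$$d(p,q)\ge\zeta_j:=d\big(\mathrm{Bern}(w_j),\mathrm{Bern}((1-\eta)w_j)\big)>0.$$

Choosing $\rho_1,\rho_2,\dots$ in this order, each sufficiently large, ensures $P_j<\zeta_j$ for all $j$. This proves (ii). ∎

The second lemma shows that KL constraints can imitate nested reproduction alphabets. Let $p_0$ have finite support $\mathcal S_0\subset\mathbb R^m$. Let $\mathcal Y_1,\dots,\mathcal Y_N\subset\mathbb R^m$ be non-empty sets of size at most $2^R$, disjoint from each other and from $\mathcal S_0$. Put $\mathcal S_i=\mathcal S_0\cup\mathcal Y_1\cup\dots\cup\mathcal Y_i$. Writing $\mathbb E_0$ and $I_0$ for quantities computed with $X\sim p_0$, define

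$$t_i=\mathbb E_0\min_{y\in\mathcal Y_i}\|X-y\|^2,\qquad C_i(Z)=\mathbb E_0\min_{y\in\mathcal S_i}\mathbb E_0\big[\|X-y\|^2\,\big|\,Z\big].$$

We call the inner conditional expectation the *cost* of $y$.

**Lemma 2.** *Let $d$ be KL and $0<\eta<1$. There are a source $p$ on $\mathcal S_N$ and levels $P_1,\dots,P_N$ such that, for every channel $p_{Z|X}$ and every $1\le i\le N$,*

$$D(R,P_i)\le t_i+\eta,\qquad D_Z(P_i)\ge C_i(Z)-\eta,\qquad I(X;Z)\ge(1-\eta)I_0(X;Z).$$

*Proof.* Let $\Lambda$ be the squared diameter of $\mathcal S_N$, and let $\xi=\eta/(1+2\Lambda)$. Set $P_1=\log(|\mathcal S_N|/\xi)$ and $P_{i+1}=(P_i+\log|\mathcal S_N|)/\xi$. Give each point of $\mathcal Y_i$ mass $2^{-P_i}$, and distribute the remaining mass according to $p_0$. Then $p\ge(1-\xi)p_0$. Concavity of mutual information in the input law gives the third claim.

Every $q$ supported on $\mathcal Y_i$ has $d(p,q)\le\mathbb E_q\log(1/p(Y))=P_i$. Mapping $X$ to its nearest point of $\mathcal Y_i$ has rate at most $R$ and distortion at most $t_i+\xi\Lambda$. This gives the first claim.

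Finally, suppose a decoder has output law $q$ with $d(p,q)\le P_i$. Then $q$ is supported on $\mathcal S_N$, and

$$P_i\ge\mathbb E_q\log\frac1{p(Y)}-H(q)\ge q(\mathcal S_i^c)P_{i+1}-\log|\mathcal S_N|.$$

So $q(\mathcal S_i^c)\le\xi$. Replace outputs outside $\mathcal S_i$ by a fixed point of $\mathcal S_0$. This adds at most $\xi\Lambda$ to the distortion. The modified decoder has distortion at least $(1-\xi)C_i(Z)\ge C_i(Z)-\xi\Lambda$, which gives the second claim. ∎

### A.4 Lower Bounds on the Distortion Factor

**Proof of Theorem 2(a) and (b).**

*The source.* Let $N$ be large, $\eta=N^{-2}$ and $v_j=2^{(j-1)/N}$. Apply Lemma 1 with a small $\omega$, to be fixed below, and put $P_0=\infty$. Let

$$L=\frac{R-H(J)}{N-1},\qquad M_j=\lfloor2^{L/w_j}\rfloor.$$

As $\omega\to0$ we have $H(J)\to0$ and $L\to R/(N-1)>0$. Also $L-\omega\le w_j\log M_j\le L$. Let $\mu_j$ be uniform on $M_j$ orthogonal vectors of length $\rho_j$.

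*Encoders for single points.* Fix $1\le i\le N$. Send $J$, and also send $X$ unless $J=i$. The rate is at most $H(J)+(N-1)L=R$. When $J\ne i$, output $X$. When $J=i$, output the origin with probability $1-\eta$, and otherwise output a fresh sample from $\mu_i$. Lemma 1(i) gives

$$D(R,P_{i-1})\le(1+\eta)v_i.\tag{1}$$

By (F2), this also holds for $i=N+1$, with $v_{N+1}=2$.

*Every representation loses about one shell.* Let $I(X;Z)\le R$. Let $B$ be the event that $J\ne0$ and the posterior probability of the realized $X$, given $(Z,J)$, is below $\eta^2$. Put $\pi_j=\Pr(B\mid J=j)$. Given $(Z,J)$, at most $\eta^{-2}$ values have posterior probability at least $\eta^2$. Hence

$$H(X\mid Z,J=j)\le\log(1+\eta^{-2})+\pi_j\log M_j.$$

Since $J$ is a function of $X$,

$$R\ge I(X;Z\mid J)\ge(L-\omega)\sum_{j=1}^N(1-\pi_j)-N\omega\log(1+\eta^{-2}).$$

We fix $\omega$ small enough, depending only on $N$ and $R$, that this implies

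$$\textstyle\sum_j\pi_j\ge1-\eta.\tag{2}$$

*Lost mass is charged twice on shells that must be reproduced.* Let $(a)_N\in\{0,\dots,N-1\}$ be the residue of $a$ modulo $N$, and put $F_i=\sum_j\pi_j2^{(j-i)_N/N}$. Then $v_iF_i=\sum_j\pi_jv_j+\sum_{j<i}\pi_jv_j\le4N$. We claim that

$$D_Z(P_{i-1})\ge v_iF_i-18/N,\qquad1\le i\le N.\tag{3}$$

Let $Y$ be decoded from $Z$ at level $P_{i-1}$. We may assume $\mathbb E\|X-Y\|^2\le4N$. Since $\mathbb E\|X\|^2\le2N$, this gives $\mathbb E\|Y\|^2\le16N$. With $X'=X\mathbf 1_B$ we have $\langle X',X-X'\rangle=0$, so

$$\mathbb E\|X-Y\|^2=\sum_j\pi_jv_j+\mathbb E\|X-X'-Y\|^2-2\mathbb E\langle X',Y\rangle.$$

The points of each shell are orthogonal, so $\|\mathbb E[X'|Z,J=j]\|^2\le\eta^2\rho_j^2$. By Jensen's inequality, $\mathbb E\|\mathbb E[X'|Z]\|^2\le2N\eta^2$. As $X'$ is a function of $(X,Z)$, the Markov property and Cauchy-Schwarz give $2|\mathbb E\langle X',Y\rangle|\le12N\eta$.

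For $j<i$, Lemma 1(ii) shows that $\|\Pi_jY\|\ge(1-\eta)\rho_j$ with probability at least $(1-\eta)w_j$. On the other hand, $\Pi_j(X-X')\ne0$ with probability $(1-\pi_j)w_j$. Therefore

$$\mathbb E\|\Pi_j(X-X'-Y)\|^2\ge(\pi_j-\eta)_+(1-\eta)^2v_j\ge\pi_jv_j-6\eta.$$

Summing over $j<i$ proves (3).

*Part (a).* By (1) and (3),

$$\Gamma_R(Z)\ge\frac{\max_iF_i-18/N}{1+\eta}.\tag{4}$$

By (2), the average of the $F_i$ is at least $(1-\eta)\frac1N\sum_{u=0}^{N-1}2^{u/N}$. This tends to $1/\ln2$ as $N\to\infty$.

*Part (b).* Suppose $D_Z(P)=D(R,P)$, and choose $1\le i\le N$ with $P_i\le P\le P_{i-1}$. Then $D_Z(P_{i-1})\le D(R,P_i)$, so (1) and (3) give $F_i\le1+O(1/N)$. All implied constants here are absolute. Using $2^x\ge1+x\ln2$ and (2), we obtain $\sum_j\pi_j(j-i)_N=O(1)$.

Let $n=\lceil\sqrt N\rceil$. The indices $j$ with $(j-i)_N<n$ then have total weight $\sum\pi_j\ge1-O(N^{-1/2})$. For $i'\equiv i+n\pmod N$, all these indices satisfy $(j-i')_N\ge N-n$. Thus $F_{i'}\ge2-O(N^{-1/2})$, and (4) completes the proof. ∎

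**Proof of Theorem 2(c).**

*The source.* Fix $0<\gamma<1/2$, and put $U=\lceil1/\gamma\rceil$ and $\kappa=(2^\gamma-1)/2$. For large $k$, let

$$k'=\Big\lceil\frac{k+2}{1-\gamma}\Big\rceil+1,\qquad R=N=Uk',\qquad\delta=\sqrt{\kappa/N},\qquad\lambda=\frac{(1-\gamma)\ln2}N.$$

Let $V_0,\dots,V_N$ be independent uniform symbols. Each $V_j$ with $j\ge1$ takes $2^R$ values, and $V_0$ takes $M$ values, where $\log M\ge k^2((k+1)R+1)$. With orthonormal vectors $e_{j,v}$, let $p_0$ be the law of

$$X=e_{0,V_0}+\delta\sum_{j=1}^Ne_{j,V_j},\qquad\text{so that }\|X\|^2=1+\kappa.$$

For $0\le j\le N$, put $t_j=2e^{-\lambda j}\in[1+2\kappa,2]$. For $j\ge1$, let $s_j>0$ solve $1+\kappa+s_j^2-2s_j\delta=t_j$, so that $s_j\ge\sqrt\kappa$. Let $\mathcal Y_j=\{s_je_{j,v}:1\le v\le2^R\}$. The numbers $t_1,\dots,t_N$ are then those of Lemma 2, which we apply with $\eta=k^{-2}$.

*Few symbols are known.* If $I(X;Z)\le kR$, then $I_0(X;Z)\le(k+1)R$. We work under $p_0$. Let $\beta_j=\max_v\Pr(V_j=v\mid Z)$. Fano's inequality gives $I_0(V_j;Z)\ge H(V_j)\,\mathbb E_0\beta_j-1$, and independence gives $\sum_jI_0(V_j;Z)\le I_0(X;Z)$. Consequently

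$$\mathbb E_0\beta_0\le k^{-2},\qquad\sum_{j\ge1}\mathbb E_0\beta_j\le k+2.$$

The random set $K=\{0\}\cup\{j\ge1:\beta_j>1-\gamma\}$ therefore has $\mathbb E_0|K|\le k'$.

*Costs.* Points of $\mathcal S_0$ cost at least $t_0-2\beta_0$. Points of $\mathcal Y_j$ cost at least $t_j+2s_j\delta(1-\beta_j)$. Fix $i\ge1$, and let $g_i=i-\max\{j\in K:j\le i\}$.

- For $j\le i$ in $K$, we have $t_j\ge t_i(1+\lambda g_i)$.
- For $j\le i$ outside $K$, points of $\mathcal Y_j$ cost at least $t_i+2\gamma\kappa/\sqrt N$. This exceeds $t_i(1+\lambda U)$ for large $k$, because $\lambda U\le U/N$.

Since $t_i\ge1$, it follows that

$$C_i(Z)/t_i\ge1+\lambda\,\mathbb E_0\min\{g_i,U\}-2k^{-2}.$$

For each integer $u\ge1$, at most $u|K|$ indices $i$ have $g_i<u$. Hence

$$\frac1N\sum_{i=1}^N\mathbb E_0\min\{g_i,U\}\ge\sum_{u=1}^U\Big(1-\frac{uk'}N\Big)=\frac{U-1}2.$$

Lemma 2 now gives $\Gamma_R(Z)\ge1+\lambda(U-1)/2-O(k^{-2})$. As $k\to\infty$,

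$$k\lambda\,\frac{U-1}2\longrightarrow(1-\gamma)^2\,\frac{U-1}U\cdot\frac{\ln2}2\ge(1-\gamma)^3\frac{\ln2}2.$$

Taking $\gamma$ small proves the claim. ∎

### A.5 The Square-Root Law

**Proof of Theorem 3(a).** We have $\Theta\subseteq\Omega(R)$. Write $D_\infty=D(R,\infty)$. If $D_\infty=0$, then $Z=X$ has rate at most $R$ and there is no penalty. So assume $D_\infty>0$, and fix an integer $k\ge1$.

The series $k(c_k-1)=\sum_{j\ge1}\frac{(\ln2)^j}{(j+1)!\,k^{j-1}}$ is largest at $k=1$, where it is below $1/2$. Theorem 1 therefore gives $Z'$ of rate at most $kR$ with $\Gamma_R(Z')<1+1/(2k)$.

Next let $Y$ attain $D_\infty$ at rate at most $R$. Let $G\sim\mathcal N(0,\frac{D_\infty}{3m}I_m)$ be independent of $(X,Y)$, and put $Z''=(Y,X+G)$. The Gaussian maximum entropy bound gives

$$I(X;Z'')\le R+h(X-Y+G)-h(G)\le R+\tfrac m2\log4=R+m.$$

The estimate $Y+\frac34(X+G-Y)$ has MSE $D_\infty/4$. By (F2), $Z''$ achieves perfect perception with distortion at most $D_\infty/2$, which is at most $D(R,P)/2$ for every $P$.

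Use $Z''$ with probability $1/(k+1)$, and $Z'$ otherwise. By (F3), the distortion factor of the mixture is strictly less than

$$\frac k{k+1}\Big(1+\frac1{2k}\Big)+\frac1{2(k+1)}=1.$$

So the mixture is $\Omega(R)$-universal. Its rate is at most $kR+m/(k+1)$, and hence

$$A(\Theta)\le(k-1)R+\frac m{k+1}.$$

Taking $k=1$ gives $m/2$. Taking $k=\lceil\sqrt{m/R}\rceil$ gives $2\sqrt{Rm}$ when $R>0$. When $R=0$, let $k\to\infty$. ∎

**Proof of Theorem 3(b).** Let $p_0$ be uniform on $\mathcal S_0=\{\pm1\}^m$. Put $N=\lfloor\sqrt{m/R}\rfloor$ and $g=\sqrt{Rm}/4$. Since $NR\le m$, we can choose disjoint blocks $B_1,\dots,B_N$ of $R$ coordinates each. For $0\le j\le N$, let

$$t_j=\frac{3m}2-\frac{jm}{4N},\qquad s_j=1+\sqrt{\frac{t_j-m+R}R}.$$

For $j\ge1$ we have $t_{j-1}-t_j\ge g$, $s_jR\ge2g$ and $m+Rs_j^2-2Rs_j=t_j$. Let $\mathcal Y_j$ consist of the $2^R$ vectors with entries $\pm s_j$ on $B_j$ and zero elsewhere. These sets are disjoint from each other and from $\mathcal S_0$, and $t_1,\dots,t_N$ are the numbers in Lemma 2.

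Given a channel, put $u=\mathbb E_0[X|Z]\in[-1,1]^m$. The cost of $y$ is $m+\|y\|^2-2\langle u,y\rangle$. So points of $\mathcal S_0$ cost at least

$$2m-2\sqrt m\,\|u\|\ge t_0-2\|u\|^2,$$

and points of $\mathcal Y_j$ cost at least $t_j+2s_j(R-\|u_{B_j}\|_1)\ge t_j$.

It follows that every point of $\mathcal S_{i-1}$ costs at least $t_i+g-2\|u\|^2$. If $\|u_{B_i}\|^2\le R/4$, then $\|u_{B_i}\|_1\le R/2$, and every point of $\mathcal Y_i$ costs at least $t_i+g$. In all cases, then, every point of $\mathcal S_i$ costs at least

$$t_i+g-2\|u\|^2-\frac{4g}R\|u_{B_i}\|^2.$$

Average over $i$, and use $4g/(NR)=\sqrt{m/R}/N\le2$ together with (F4):

$$\frac1N\sum_{i=1}^N\big(C_i(Z)-t_i\big)\ge g-4\,\mathbb E_0\|u\|^2\ge g-(8\ln2)I_0(X;Z).$$

Now take the source given by Lemma 2. If $Z$ is $\Omega(R)$-universal for it, then $C_i(Z)\le t_i+2\eta$ for every $i$. Hence

$$I(X;Z)\ge\frac{(1-\eta)(g-2\eta)}{8\ln2}.$$

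Since $32\ln2<23$, this is at least $\sqrt{Rm}/23$ for small $\eta$. The last assertion follows from $A(\Omega(R))\ge R(\Omega(R))-R$. ∎

### A.6 Dimension-Free Bounds

**Proof of Theorem 4(a).** For a representation $Z$, put $a=\mathbb E\|X-\mathbb E[X|Z]\|^2$ and $b=W_2(p_X,p_{\mathbb E[X|Z]})$. Freirich et al. [4, Theorems 1 and 3] prove that, for $d=W_2$,

$$D_Z(P)=a+(b-P)_+^2,$$

and that some decoder attains this value.

Let $Z$ consist of two conditionally independent reconstructions of rate at most $R$, attaining $D(R,\infty)$ and $D(R,0)$. Its rate is at most $2R$. Let $Z'$ be any representation of rate at most $R$, with parameters $a',b'$. Then $a\le a'$ and $a+b^2\le a'+b'^2$.

If $b\le b'$, clearly $D_Z(P)\le D_{Z'}(P)$. If $b>b'$, note that $\varphi(x)=x^2-(x-P)_+^2$ is nondecreasing for $x\ge0$. So

$$D_Z(P)=a+b^2-\varphi(b)\le a'+b'^2-\varphi(b')=D_{Z'}(P).$$

Thus $Z$ is $\Omega(R)$-universal. ∎

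**Proof of Theorem 4(b).** For each $N$, we construct a source with $R(\Omega(R))\ge NR/576$. In this proof $\|V\|_*^2=\mathbb E\|V\|^2$, and $h_2$ is the binary entropy function.

*The source.* Apply Lemma 1 with $v_j=(N+1)^j$, $\eta=1/(2v_N)$, and $\omega$ so small that $h_2(\omega)\le R/2$. Let $1/\delta$ be a large integer, and put $n_j=\rho_j^2/\delta^2$. Let $\mu_j$ be uniform on $\{\pm\delta\}^{n_j}$, on its own block of coordinates. Then $X$ has mean zero.

Let $Q_i$ be the least second moment of a law $q$ with $d(p_X,q)\le P_i$. It is attained, by (F1) at rate zero. Lemma 1(i) gives

$$Q_i\le\sum_{j\le i}v_j+\eta\sum_{j>i}v_j\le(1+2/N)v_i.\tag{5}$$

By Lemma 1(ii), every $Y$ that meets level $P_i$ has

$$\|\Pi_iY\|_*^2\ge(1-\eta)^3v_i\ge(1-2/N)v_i.\tag{6}$$

*Encoders for single points.* Let $q$ attain $Q_i$. Both $p_X$ and $d$ are invariant under sign changes of the coordinates. By convexity we may average $q$ over these, and so assume that $q$ is invariant too. Since $q(T_i)\ge w_i/2$, there are laws $p',q'$ with

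$$p_X=\tfrac{w_i}2\mu_i+(1-\tfrac{w_i}2)p',\qquad q=\tfrac{w_i}2q(\cdot\mid T_i)+(1-\tfrac{w_i}2)q'.$$

Put $\alpha=\delta\sqrt{R/v_i}$, which is at most 1 for small $\delta$. Couple $p_X$ and $q$ as follows.

- With probability $1-w_i/2$, draw $X\sim p'$ and $Y\sim q'$ independently.
- With probability $w_i/2$, draw $Y\sim q(\cdot\mid T_i)$. Take the sign vector of its $i$th block, breaking ties by fair coins. Flip each sign independently with probability $(1-\alpha)/2$. Let $X$ equal $\delta$ times the result on that block, and zero elsewhere.

In the second case the sign vector is uniform by invariance, so $X\sim\mu_i$. Conditioning on the case and using $1-h_2((1-\alpha)/2)\le\alpha^2$, we get

$$I(X;Y)\le h_2(w_i/2)+\tfrac12w_in_i\alpha^2\le R.$$

Each $y\in T_i$ lies within $\rho_i/2$ of a point $x$ of shell $i$, so $\delta\|\Pi_iy\|_1\ge\langle x,y\rangle\ge\rho_i^2/2$. As $p'$ has mean zero, $\mathbb E\langle X,Y\rangle\ge\alpha v_i/4$. Therefore

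$$D(R,P_i)\le\|X\|_*^2+Q_i-\tfrac12\delta\sqrt{Rv_i}.\tag{7}$$

*Universal encoders.* Let $Z$ be $\Omega(R)$-universal with rate $I$. We may assume $I\le NR$. Put $\tilde X=\mathbb E[X|Z]$. By (F4), $\|\tilde X\|_*\le\delta\sqrt{2I}$. By orthogonality, some $i$ has $\|\Pi_i\tilde X\|_*\le\delta\sqrt{2I/N}$. By (7), some $Y$ decoded from $Z$ meets level $P_i$ and satisfies

$$\|Y\|_*^2-2\mathbb E\langle\tilde X,Y\rangle\le Q_i-\tfrac12\delta\sqrt{Rv_i}.\tag{8}$$

Since $\|Y\|_*^2\ge Q_i$, this forces $\mathbb E\langle\tilde X,Y\rangle\ge\frac14\delta\sqrt{Rv_i}$.

By Cauchy-Schwarz, (8) also gives $\|Y\|_*\le\sqrt{Q_i}+2\delta\sqrt{2NR}$. For $\delta$ small enough, depending only on $N$ and $R$, (5) then yields $\|Y\|_*^2\le(1+3/N)v_i\le4v_i$. Together with (6), this gives $\|Y-\Pi_iY\|_*^2\le5v_i/N$. Hence

$$\tfrac14\delta\sqrt{Rv_i}\le\|\Pi_i\tilde X\|_*\|Y\|_*+\|\tilde X\|_*\|Y-\Pi_iY\|_*\le(2+\sqrt5)\,\delta\sqrt{2Iv_i/N}\le6\delta\sqrt{Iv_i/N}.$$

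Thus $I\ge NR/576$, and $A(\Omega(R))\ge NR/576-R$. Since $N$ is arbitrary, the penalty is unbounded. ∎
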